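\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cond}{\stackrel{d}{\rightarrow}}

\title{A Quantitative Converse of the Multivariate Local Limit Theorem at Long and Short Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a strongly aperiodic random walk $\{X_n\}$ on $\Z^d$ converges to a nondegenerate Gaussian distribution, under matrix scaling and without shifting, if and only if $n^{d/2}P(X_n=0)$ is slowly varying. No symmetry or moments are assumed. This follows from an estimate valid for every such walk: up to constants depending only on $d$, the upper limit of $1-2^{d/2}P(X_{2n}=0)/P(X_n=0)$ equals the upper limit of the convex distance from $X_n$ to the nondegenerate centered Gaussian laws. The two quantities also obey the same regularly varying rates of index greater than $-1/2$, and this threshold is sharp. We give versions of the estimate for nonlattice walks, for concentration functions, and for L\'evy processes at long times. At short times it holds for every L\'evy process if one uses the maximum of the density and allows shifting, but it fails for the density at the origin.
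\end{abstract}

\section{Introduction}

Let $\{X_n\}$ be a random walk in $\R^d$. Grabchak \cite{Grabchak} characterized convergence of $X_n$ to a Gaussian law, under scalar scaling, by slow variation of the truncated second moment matrix. Under matrix scaling, the criterion of Hahn and Klass \cite{HK} compares tails with truncated second moments, uniformly over all directions. More recently, Wang and Zhou \cite{WZ} gave a criterion in terms of the limit law of Hotelling's statistic. In this paper we show that one sequence of numbers, the probabilities of return to the origin, decides whether the multivariate central limit theorem holds. The same sequence measures how far the theorem is from holding.

Suppose that the walk is strongly aperiodic on $\Z^d$. Then $P(X_n=0)=O(n^{-d/2})$, see \cite{Esseen}. If the central limit theorem holds without shifting, then local limit theorems (see \cite{Stone} for scalar and \cite{Griffin} for matrix scaling) show that $n^{d/2}P(X_n=0)$ is slowly varying. We prove the converse, in the following quantitative form. If $\Delta^\circ(n)$ is the distance, uniformly over convex sets, from $X_n$ to the nondegenerate centered Gaussian laws, then
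\begin{equation}\label{eq: intro}
\frac1C\limsup_{n\to\infty}\Delta^\circ(n)\ \le\ 1-2^{d/2}\liminf_{n\to\infty}\frac{P(X_{2n}=0)}{P(X_n=0)}\ \le\ C\limsup_{n\to\infty}\Delta^\circ(n),
\end{equation}
where $C$ depends only on $d$ and a ratio with vanishing denominator is read as zero. The walk need not be symmetric, have any moments, or belong to any domain of attraction.

The closest earlier result is Kesten's Tauberian theorem \cite{Kesten}. It says that a \emph{symmetric} walk on the \emph{line} is attracted to a stable law of index $\alpha\in(1,2]$ if its expected occupation time of an interval is regularly varying with index $1-1/\alpha$. Since this hypothesis concerns partial sums and allows $\alpha<2$, Kesten's theorem is not contained in ours. For related converses see \cite{BH} (completely asymmetric processes on the line) and \cite{CGT} (isotropic unimodal processes). We know of no earlier converse for general walks in dimension $d\ge2$, and of no estimate like \eqref{eq: intro} in any dimension. Stability results for the entropy power inequality, such as \cite{EGK}, are similar in spirit, but they concern an inequality whose only extremals are Gaussian. In contrast, there is a non-Gaussian L\'evy process whose density at the origin equals that of Brownian motion at every time (Example \ref{ex: IG}). Thus the converse cannot be proved one time at a time.

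As in \cite{Grabchak}, we also treat L\'evy processes at long and short times. Their matrix scaled convergence at zero was characterized in terms of the L\'evy triplet by Maller and Mason \cite{MM}, and convergence rates in their multivariate central limit theorem are studied in \cite{GKM}. In our problem the two ends of the time axis behave differently. The maximum of the density detects Gaussian behavior at both ends, while its value at the origin does so only at infinity.

The proof has two steps. First, by comparing volumes of ellipsoids inscribed in level sets of the characteristic exponent, we find some times at which the process is nearly Gaussian and its characteristic function has no secondary peaks. These times are P\'olya peaks, a classical device (see Section 2.5 in \cite{BGT}). Second, we follow the truncated second moment matrix as time is repeatedly doubled, and show that the process cannot move away from the Gaussian laws without a visible loss in the return probability. The expansions used in this step are of the leading term type developed by Hall \cite{Hall}.

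Section \ref{sec: prelim} contains notation and background. The results are stated in Section \ref{sec: main} and proved in Section \ref{sec: proofs}.

\section{Preliminaries}\label{sec: prelim}

Throughout, $\{X_t\}$ is either a random walk ($t=0,1,2,\dots$) or a L\'evy process ($t\ge0$) in $\R^d$ with $X_0=0$, and $\varphi$ is the characteristic function of $X_1$. Time tends to $c\in\{0,\infty\}$, where $c=0$ is allowed only for L\'evy processes. We write $RV^c_\gamma$ for the class of functions that are positive and finite near $c$ and regularly varying at $c$ with index $\gamma$. Sequences are identified with step functions. We call $t$ \emph{dyadic} if $t=2^j$ with $j\in\Z$. The operator norm of a matrix $T$ is $\|T\|$ and its transpose is $T^\top$.

For random vectors $Y,Z$ (or their laws) let
$$
\dist(Y,Z)=\sup\{|P(Y\in S)-P(Z\in S)|: S\subset\R^d\mbox{ convex and Borel}\}.
$$
This distance is invariant under invertible affine maps. Convergence to $N(0,I)$ in this distance is equivalent to weak convergence, see \cite{Rao}. Define
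$$
\Delta^\circ(t)=\inf_\Gamma\dist(X_t,N(0,\Gamma)),\qquad \Delta^*(t)=\inf_{a,\Gamma}\dist(X_t,N(a,\Gamma)),
$$
where $a\in\R^d$ and $\Gamma$ is positive definite. Thus $\Delta^*(t)\to0$ if and only if $T_t(X_t-\xi_t)\cond N(0,I)$ for some non-random matrices $T_t$ and vectors $\xi_t$, and $\Delta^\circ(t)\to0$ if and only if this holds with $\xi_t=0$.

We work in three settings.
\begin{itemize}
\item[(S1)] $c=\infty$ and, for some $0\le k\le d$, the process takes values in $\mathbb G=\Z^k\times\R^{d-k}$ and $|\varphi(z)|<1$ for $z\notin2\pi\Z^k\times\{0\}$. We set $p_t(x)=P(X_t\in x+[-\frac12,\frac12)^d)$ and $q_t=\sup_xp_t(x)$.
\item[(S2)] $c=\infty$ and $X_t$ has a bounded density for some $t$. For large $t$ it then has a continuous density $p_t$, and we set $q_t=\sup_xp_t(x)$.
\item[(S3)] $c=0$ and $\{X_t\}$ is any L\'evy process. We let $q_t$ be the essential supremum of the density $p_t$ of $X_t$, with $q_t=\infty$ if there is no density.
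\end{itemize}
For random walks, (S1) with $k=d$ is strong aperiodicity on $\Z^d$, and then $p_t(0)=P(X_t=0)$. If $X_1$ is not concentrated on an affine hyperplane, then $\{|\varphi|=1\}$ is a discrete group. In that case (S1) can always be arranged by a linear change of variables and the subtraction of a linear drift, and these operations do not change $\Delta^*$.

\begin{defn}
The return deficit and the concentration deficit are
$$
D^\circ(t)=1-2^{d/2}\,\frac{p_{2t}(0)}{p_t(0)}\qquad\mbox{and}\qquad D^*(t)=1-2^{d/2}\,\frac{q_{2t}}{q_t}.
$$
A deficit is set equal to $1$ if its denominator is $0$ or $\infty$.
\end{defn}

By an \emph{exponent} we mean a function of the form
\begin{equation}\label{eq: LK}
\psi(z)=\frac12\ip z{Az}-i\ip vz+\int\left(1-e^{i\ip zx}+i\ip zx1_{|x|\le1}\right)M(\rd x),
\end{equation}
where $(A,M,v)$ is a L\'evy triplet, see \cite{Sato}. The functions $\sqrt{|\psi|}$ and $\sqrt{\re\psi}$ are even and subadditive (Proposition 7.15 in \cite{BF}). If $|w|=1$ then $1-w^n-n(1-w)=(1-w)\sum_{j=0}^{n-1}(w^j-1)$ has modulus at most $n(n-1)(1-\re w)$. It follows that
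\begin{equation}\label{eq: multiples}
|\psi(nz)|\le n|\psi(z)|+n^2\re\psi(z),\qquad n=0,1,2,\dots.
\end{equation}

Finally, we recall the Berry--Esseen theorem in the form given by Bentkus \cite{Bentkus}. If $Y_1,\dots,Y_n$ are iid and their sum $Y$ has mean $a$ and nonsingular covariance $\Gamma$, then
\begin{equation}\label{eq: BE}
\dist(Y,N(a,\Gamma))\le400\,d^{1/4}\,n\,\rE|\Gamma^{-1/2}(Y_1-\rE Y_1)|^3.
\end{equation}

\section{Main Results}\label{sec: main}

We begin with long times.

\begin{thrm}\label{thrm: long}
There is a constant $C$, depending only on $d$, such that for every random walk or L\'evy process satisfying (S1) or (S2)
$$
\frac1C\limsup_{t\to\infty}\Delta^\circ(t)\le\limsup_{t\to\infty}D^\circ(t)\le C\limsup_{t\to\infty}\Delta^\circ(t)
$$
and
$$
\frac1C\limsup_{t\to\infty}\Delta^*(t)\le\limsup_{t\to\infty}D^*(t)\le C\limsup_{t\to\infty}\Delta^*(t).
$$
\end{thrm}

In particular, $\liminf p_{2t}(0)/p_t(0)\le2^{-d/2}$ for every such process, and equality is equivalent to the central limit theorem.

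\begin{cor}\label{cor: long}
Under (S1) or (S2) the following are equivalent.
\begin{enumerate}
\item There are matrices $T_t$ with $T_tX_t\cond N(0,I)$ as $t\to\infty$.
\item The function $t^{d/2}p_t(0)$ belongs to $RV_0^\infty$.
\item $\liminf_{t\to\infty}p_{2t}(0)/p_t(0)\ge2^{-d/2}$.
\end{enumerate}
The same is true with $T_tX_t$ replaced by $T_t(X_t-\xi_t)$, for some $\xi_t\in\R^d$, and with $p_t(0)$ replaced by $q_t$.
\end{cor}

Next we turn to short times, where nothing is assumed about the process.

\begin{thrm}\label{thrm: short}
There is a constant $C$, depending only on $d$, such that for every L\'evy process in $\R^d$
$$
\frac1C\limsup_{t\downarrow0}\Delta^*(t)\le\limsup_{t\downarrow0}D^*(t)\le C\limsup_{t\downarrow0}\Delta^*(t).
$$
\end{thrm}

\begin{cor}\label{cor: short}
For a L\'evy process in $\R^d$ the following are equivalent.
\begin{enumerate}
\item There are matrices $T_t$ and vectors $\xi_t$ with $T_t(X_t-\xi_t)\cond N(0,I)$ as $t\downarrow0$.
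\item Each $X_t$, $t>0$, has a bounded density and $t^{d/2}q_t$ belongs to $RV^0_0$.
\item Each $X_t$, $t>0$, has a bounded density and $\liminf_{t\downarrow0}q_{2t}/q_t\ge2^{-d/2}$.
\end{enumerate}
\end{cor}

When $p_t$ is a mass function or a density, the deficits also give the rate of convergence.

\begin{thrm}\label{thrm: rates}
Assume (S1) with $k=d$, or (S2), or (S3). Let $(D,\Delta)$ be $(D^*,\Delta^*)$ or, if $c=\infty$, either this pair or $(D^\circ,\Delta^\circ)$. Let $r\in RV^c_\gamma$ with $\gamma>-1/2$ and $\lim_{t\to c}r(t)=0$. Then
$$
\frac1C\limsup_{t\to c}\frac{\Delta(t)}{r(t)}\le\limsup_{t\to c}\frac{D(t)}{r(t)}\le C\limsup_{t\to c}\frac{\Delta(t)}{r(t)},
$$
where infinite values are allowed and $C$ depends only on $d$ and $\gamma$.
\end{thrm}

The following example shows that $q_t$ cannot be replaced by $p_t(0)$ in Theorem \ref{thrm: short} or Corollary \ref{cor: short}, and that Theorem \ref{thrm: rates} fails for $(D^\circ,\Delta^\circ)$ when $\gamma=-1/2$.

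\begin{example}\label{ex: IG}
Let $\sigma_t$ be the time at which a standard Brownian motion with unit drift first reaches level $t$. This is the inverse Gaussian subordinator, and $\sigma_t$ has density $t(2\pi x^3)^{-1/2}e^{-(t-x)^2/(2x)}$, $x>0$. Let $X_t=(t-\sigma_t,W_t)$, where $W$ is an independent standard Brownian motion in $\R^{d-1}$. The continuous density of $X_t$ satisfies $p_t(0)=(2\pi t)^{-d/2}$ for all $t>0$, so $D^\circ\equiv0$. As $t\downarrow0$, $t^{-2}\sigma_t$ converges to a stable law of index $1/2$, so $\Delta^*(t)\not\to0$. For $Z\sim N(0,1)$ we have $P(\sigma_t\le t)=\frac12+e^{2t}P(Z>2\sqrt t)$. Hence $\liminf_{t\to\infty}\sqrt t\,\Delta^\circ(t)\ge(8\pi)^{-1/2}$.
\end{example}

\section{Proofs}\label{sec: proofs}

We treat two problems together. In the \emph{centered problem} $c=\infty$, $u(t)=p_t(0)$, and $(D,\Delta)=(D^\circ,\Delta^\circ)$. In the \emph{free problem} $u(t)=q_t$ and $(D,\Delta)=(D^*,\Delta^*)$. Constants denoted by $C$, and those implied by $O(\cdot)$, depend only on $d$. Constants denoted by $K$ may depend on the process. Both may change from line to line.

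We will use Fourier inversion as follows. In setting (S1) write $x=(x',x'')\in\R^k\times\R^{d-k}$. If $f$ is a continuous integrable function on $\R^{d-k}$ and $\hat f(z)=\int e^{-i\ip zy}f(y)\rd y$ has compact support, then for $x\in\mathbb G$
\begin{equation}\label{eq: inversion}
\rE\left[1_{X_t'=x'}f(X_t''-x'')\right]=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^k\times\R^{d-k}}\hat f(z'')\,\rE e^{i\ip z{X_t-x}}\,\rd z.
\end{equation}
The indicator of the unit cube lies between two such functions $f^-\le f^+$ with $\int(f^+-f^-)$ arbitrarily small. In one dimension these are Selberg's functions $g^\pm$, see \cite{Vaaler}. In general take $f^+=\prod_jg^+(y_j)$ and $f^-=f^+-\sum_i(g^+-g^-)(y_i)\prod_{j\ne i}g^+(y_j)$. If $k=d$, or in setting (S2), the usual inversion formula gives $p_t(x)$ exactly. In all of these cases, the integral outside any fixed ball $U$ around the origin is at most $Ke^{-t/K}$ in modulus. Moreover $1-|\varphi(z)|^2\ge|z|^2/K$ on $U$ if $U$ is small, since $X_1$ is not concentrated on an affine hyperplane. Thus, when $c=\infty$ and $t$ is large,
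\begin{equation}\label{eq: q upper}
q_t\le K\int_U|\varphi(z)|^t\rd z+Ke^{-t/K}\le Kt^{-d/2}.
\end{equation}

For $\theta\in(0,1/2]$ we define condition $H(\theta)$ as follows. If $c=\infty$, it says that $\rE|X_1|^{2-\theta}<\infty$ and, in the centered problem, that $\rE X_1=0$. If $c=0$, it says that $-\log|\varphi(z)|\ge|z|^{2-\theta}/K$ for all large $|z|$.

\begin{lemma}\label{lemma: a priori}
For every $\theta\in(0,1/2]$ there is an $\eta>0$, depending only on $d$ and $\theta$, such that $H(\theta)$ holds whenever $\limsup_{t\to c}D(t)<\eta$ or $\limsup_{t\to c}\Delta(t)<\eta$.
\end{lemma}

\begin{proof}
Take $\eta<\theta/(2d+10)$. Let $\tilde X$ be the difference of two independent copies of $X_1$, and let $\Phi=-\log|\varphi|$.

First assume that $c=\infty$ and $\limsup D<\eta$. Then $q_t\ge u(t)\ge t^{-d/2-2\eta}/K$ for large dyadic $t$. Let
$$
S=\{z\in U:1-|\varphi(z)|^2\le t^{\eta-1}\}.
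$$
This set lies in the ball of radius $\varrho=Kt^{(\eta-1)/2}$, and $|\varphi|^t\le e^{-t^\eta/2}$ on $U\setminus S$. By \eqref{eq: q upper} its volume satisfies $a:=|S|/\varrho^d\ge t^{-(2+d/2)\eta}/K$. If $|x|\ge1/\varrho$, then slicing along lines parallel to $x$ shows that $\{|z|\le\varrho:1-\cos\ip zx\le\delta^2\}$ has volume at most $C\delta\varrho^d$. Taking $\delta=a/(2C)$, we see that the average of $1-\cos\ip zx$ over $z\in S$ is at least $a^2/C$. Averaging the identity $1-|\varphi(z)|^2=\rE(1-\cos\ip z{\tilde X})$ over $S$ now gives
$$
P(|\tilde X|\ge\sqrt t)\le P(|\tilde X|\ge1/\varrho)\le Ca^{-2}t^{\eta-1}\le Kt^{-1+(d+5)\eta}
$$
for large dyadic $t$. Hence $\rE|X_1|^{2-\theta}<\infty$. Suppose that $m=\rE X_1\ne0$. If $X_{2t}$ lies in the unit cube and $t$ is large, then one of $X_t$ and $X_{2t}-X_t$ is at distance at least $t|m|/2$ from $tm$. The von Bahr--Esseen inequality \cite{vBE} gives $\rE|X_t-tm|^{2-\theta}\le Kt$, and so by \eqref{eq: q upper}
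$$
p_{2t}(0)\le2q_tP(|X_t-tm|\ge t|m|/2)\le Kt^{-d/2-1/2}.
$$
In the centered problem this contradicts the lower bound on $u$.

Next assume that $c=0$ and $\limsup D<\eta$. Then $q_t\le Kt^{-d/2-2\eta}$ for small dyadic $t$. By Plancherel's theorem $\int e^{-2t\Phi}\le(2\pi)^dq_t$, so $\{\sqrt\Phi\le y\}$ has volume at most $Ky^{d+4\eta}$ for $y\ge1$. Here $\Phi$ is the real part of an exponent, so $\sqrt\Phi$ is subadditive and $\sqrt{\Phi(z)}\le K(1+|z|)$. Fix $|z|\ge1$. The open balls of radius $|z|/2$ centered at $nz$, for integers $n\ge0$ with $n\sqrt{\Phi(z)}\le|z|$, are disjoint and lie in $\{\sqrt\Phi\le K|z|\}$. Comparing volumes gives $|z|/\sqrt{\Phi(z)}\le K|z|^{4\eta}$, which implies $H(\theta)$.

Finally assume that $\limsup\Delta<\eta$. Let $\delta\in(0,1/2)$. If $\eta$ is small enough in terms of $d$ and $\delta$, then by the continuity theorem, for each $t$ near $c$ the covariance $\Gamma_t$ of an approximating Gaussian law defines a norm $|z|_t=\ip z{\Gamma_tz}^{1/2}$ with
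$$
\left|2t\Phi(z)-|z|_t^2\right|\le\delta\quad\mbox{whenever }|z|_t\le2.
$$
Thus $\left||z|_{2t}^2-2|z|_t^2\right|\le3\delta$ if $\max\{|z|_t,|z|_{2t}\}=1$. Let $\alpha=2-\theta/2$. For $\delta$ small in terms of $\theta$, homogeneity gives $1.2\le|z|_{2t}/|z|_t\le2^{1/\alpha}$ for all $z\ne0$. Hence, for every small $z\ne0$ (if $c=\infty$) or every large $z$ (if $c=0$), there is a dyadic $t$ near $c$ with $1\le|z|_t\le2$, and then $1/2\le2t\Phi(z)\le5$. If $c=0$ then $|z|_t\ge t^{1/\alpha}|z|/K$, so $\Phi(z)\ge|z|^\alpha/K$, which gives $H(\theta)$. If $c=\infty$ then $|z|_t\le Kt^{1/\alpha}|z|$, so $\Phi(z)\le K|z|^\alpha$. The truncation inequality gives $P(|\tilde X|>x)\le Kx^{-\alpha}$, and thus $\rE|X_1|^{2-\theta}<\infty$. If $m=\rE X_1\ne0$, then $P(\ip m{X_t}>0)\to1$ and $\liminf\Delta^\circ\ge1/2$, which is excluded in the centered problem.
\end{proof}

In the remaining lemmas we assume $H(\theta)$ and use the following notation. If $c=0$, let $m=0$, $U=\R^d$, $a_0=0$, and let $\psi$ be the exponent of $X_1$. If $c=\infty$, let $m=\rE X_1$. For a L\'evy process let $\psi$ be the exponent of $X_1-m$, and for a random walk let $\psi(z)=1-\rE e^{i\ip z{X_1-m}}$, which is a compound Poisson exponent. When $c=\infty$ we can choose $a_0>0$ and a closed ball $U$ around the origin, of radius at most one, such that for $z\in U$ and $t\ge2$
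\begin{gather}
a_0|z|^2\le\re\psi(z)\le|\psi(z)|\le K|z|^{2-\theta},\label{eq: near zero}\\
\left|\rE e^{i\ip z{X_t-tm}}-e^{-t\psi(z)}\right|\le Kt^{-1/2}e^{-t\re\psi(z)/8}.\label{eq: poisson}
\end{gather}
For a L\'evy process the left side of \eqref{eq: poisson} is zero. For a walk, \eqref{eq: near zero} gives $|\psi|^2\le K(\re\psi)^{3/2}$. Hence $|1-\psi|\le e^{-\re\psi/2}$ on a small ball, and there $|(1-\psi)^t-e^{-t\psi}|\le t|\psi|^2e^{-(t-1)\re\psi/2}$, which implies \eqref{eq: poisson}. In all cases set
$$
\Psi(z)=\max\{\re\psi(z),a_0|z|^2\},\qquad\bar\Psi(z)=\max\{|\psi(z)|,a_0|z|^2\}.
$$
Then $\Psi=\re\psi$ on $U$, the function $\bar\Psi^{1/2}$ is even and subadditive, and by \eqref{eq: multiples}
\begin{equation}\label{eq: multiples 2}
\bar\Psi(nz)\le|n|\bar\Psi(z)+n^2\Psi(z),\qquad n\in\Z.
\end{equation}

A \emph{scale} is a pair $(t,T)$, where $t$ is dyadic and $T$ is an invertible matrix. Let $(A_T,M_T,\beta)$ be the triplet of the exponent $\psi_T(z)=t\psi(T^\top z)$, and define
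\begin{gather*}
\Sigma=A_T+\int_{|y|\le1}yy^\top M_T(\rd y),\\
\ell=\int(|y|^3\wedge1)M_T(\rd y),\qquad L=\int(|y|^4\wedge1)M_T(\rd y).
\end{gather*}
Thus $\Sigma$ is a rescaled second moment matrix, truncated to an ellipsoid, and $M_T(|y|>1)\le L\le\ell$. By \eqref{eq: LK}
\begin{equation}\label{eq: split}
\psi_T(z)=\tfrac12\ip z{\Sigma z}-i\ip\beta z+R(z),\qquad|R(z)|\le(2+|z|^3)\ell,
\end{equation}
where
$$
R(z)=\int\left(1-e^{i\ip zy}+\left(i\ip zy-\tfrac12\ip zy^2\right)1_{|y|\le1}\right)M_T(\rd y).
$$
Let $b=|\beta|$ in the centered problem and $b=0$ in the free problem. For $0<\epsilon\le1/100$ we call the scale \emph{$\epsilon$-good} if $\|\Sigma-I\|\le\epsilon$, $\ell\le\epsilon$, $b\le\sqrt\epsilon$, and
\begin{equation}\label{eq: no peaks}
t\Psi(T^\top z)\ge|z|\quad\mbox{for all }|z|\ge4.
\end{equation}

\begin{lemma}\label{lemma: good exist}
For every $\epsilon\in(0,1/100]$ there is a $\theta\in(0,1/2]$, depending only on $d$ and $\epsilon$, such that under $H(\theta)$ there are $\epsilon$-good scales $(t,T)$ with $t$ arbitrarily close to $c$.
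\end{lemma}

\begin{proof}
Assume $H(\theta)$ with $\theta\le1/(4d)$. For $t>0$ let
$$
V(t)=\max\{|\det B|:t\bar\Psi(Bz)\le1\mbox{ for all }|z|\le1\}.
$$
Since $\{t\bar\Psi\le1\}$ is a compact neighborhood of the origin, $V$ is well defined, positive, and nonincreasing. If $c=0$ then $V(t)\le Kt^{-d/(2-\theta)}$ for small $t$. If $c=\infty$ then $V(t)\le Kt^{-d/2}$ for all $t$ and $V(t)\ge t^{-d/(2-\theta)}/K$ for large $t$. As $d/(2-\theta)<d/2+d\theta$, the function $t^{d/2+d\theta}V(t)$ tends to $0$ as $t\downarrow0$, and if $c=\infty$ it tends to $\infty$ as $t\to\infty$. So there are dyadic $t$, arbitrarily close to $c$, where this function is at least as large as at every smaller dyadic number. Call these peak times. At a peak time
\begin{equation}\label{eq: peak}
V(t/\lambda)\le(2\lambda)^{d/2+d\theta}V(t)\quad\mbox{for all }\lambda\ge1.
\end{equation}

Let $t$ be a peak time, let $B$ attain $V(t)$, and write $f(z)=t\Psi(Bz)$ and $\bar f(z)=t\bar\Psi(Bz)$. We claim that
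\begin{equation}\label{eq: two sided}
\bar f(z)\le(1+|z|)^2\ \mbox{ for all }z,\qquad f(z)\ge|z|^{2-8d\theta}/C\ \mbox{ for }|z|\ge1.
\end{equation}
The first bound follows from subadditivity. For the second, fix $|z|\ge1$ and suppose that $N\ge1$ satisfies $Nf(z)\le|z|^2$. By \eqref{eq: multiples 2}, $\bar f(nz)\le5N|z|^2$ for all integers $|n|\le N$. If $x\in[-N,N]$ and $|w|\le\sqrt N|z|$, then rounding $x$ toward zero gives
$$
\bar f(xz+w)^{1/2}\le\sqrt{5N}|z|+1+|z|+\sqrt N|z|\le6\sqrt N|z|.
$$
Thus $\{\bar f\le36N|z|^2\}$ contains the centered ellipsoid with semi-axis $N|z|$ in the direction of $z$ and all other semi-axes equal to $\sqrt N|z|$. By \eqref{eq: peak}
$$
\sqrt N\,(\sqrt N|z|)^d\le(72N|z|^2)^{d/2+d\theta}.
$$
Since $d\theta\le1/4$, this gives $N^{1/4}\le C|z|^{2d\theta}$, and \eqref{eq: two sided} follows.

Now suppose that the lemma is false for some $\epsilon$. Then for each large $n$ there is a process satisfying $H(n^{-2})$ that has no $\epsilon$-good scale near $c$. We mark the objects belonging to this process by the index $n$. Choose a peak time $t_n$ so close to $c$ that there is no $\epsilon$-good scale at any of the times $4^{-j}t_n$, $0\le j\le n$, and that $B_nz\in U_n$ for $|z|\le n2^n$. The latter is possible because $\|B\|^2\le1/(a_0t)$ when $c=\infty$. Consider the exponents
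$$
\chi_n(z)=4^{-n}t_n\psi_n(2^nB_nz).
$$
By \eqref{eq: two sided}, $|\chi_n(z)|\le(2^{-n}+|z|)^2$, so the corresponding laws are tight. Along a subsequence $\chi_n$ converges locally uniformly to an exponent $\chi$, and \eqref{eq: two sided} gives
$$
|z|^2/C\le\re\chi(z)\le|\chi(z)|\le|z|^2.
$$
Hence $e^{-\chi}$ is the characteristic function of a law with mean zero and a finite nonsingular covariance $\Gamma$. Therefore $4^j\chi(2^{-j}\Gamma^{-1/2}z)\to|z|^2/2$ locally uniformly as $j\to\infty$. By a diagonal argument there are integers $0\le j_n\le n$ such that, along the subsequence, the scales
$$
(t_n',T_n),\qquad t_n'=4^{-j_n}t_n,\qquad T_n^\top=2^{j_n}B_n\Gamma^{-1/2},
$$
satisfy $t_n'\psi_n(T_n^\top z)\to|z|^2/2$ locally uniformly. By the convergence criterion for infinitely divisible laws (Theorem 8.7 in \cite{Sato}), $\Sigma_n\to I$, $\beta_n\to0$, and $M_{T_n}(|y|>\delta)\to0$ for all $\delta>0$. In particular $\ell_n\to0$. By \eqref{eq: two sided}, for large $n$,
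$$
t_n'\Psi_n(T_n^\top z)\ge|\Gamma^{-1/2}z|^{3/2}/C\quad\mbox{whenever }|\Gamma^{-1/2}z|\ge1.
$$
This gives \eqref{eq: no peaks} outside a fixed ball. Inside that ball \eqref{eq: no peaks} follows, for large $n$, from the locally uniform convergence. So $(t_n',T_n)$ is eventually $\epsilon$-good, which is a contradiction.
\end{proof}

The \emph{successor} of an $\epsilon$-good scale $(t,T)$ is the scale $(2t,GT)$, where $G=(2\Sigma)^{-1/2}$. We mark its parameters by a superscript $+$.

\begin{lemma}\label{lemma: doubling}
Let $(t,T)$ be $\epsilon$-good and let $\rho=2^{-1/2}(1-\epsilon)^{-3/2}<3/4$. Then the successor satisfies \eqref{eq: no peaks}, and
$$
\|\Sigma^+-I\|\le2L,\qquad\ell^+\le\rho\ell+2L,\qquad b^+\le2b+2L,\qquad b\le\rho(b^++2L).
$$
\end{lemma}

\begin{proof}
The new L\'evy measure is twice the image of $M_T$ under $G$. We have $\|G\|<1$, $2\|G\|^3\le\rho$, and $\|(2G)^{-1}\|\le\rho$. With $S=\{y:|y|>1,\ |Gy|\le1\}$,
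$$
\Sigma^+=I+2\int_S(Gy)(Gy)^\top M_T(\rd y),\qquad\beta^+=2G\beta+2\int_SGy\,M_T(\rd y),
$$
and $\ell^+\le2\|G\|^3\ell+2M_T(|y|>1)$. The four inequalities follow. Now let $|z|\ge4$. If $|Gz|\ge4$ then $2t\Psi(T^\top Gz)\ge2|Gz|\ge|z|$. Otherwise \eqref{eq: split} gives $2t\Psi(T^\top Gz)\ge|z|^2/2-132\ell\ge|z|$.
\end{proof}

Lemma \ref{lemma: doubling} shows that a good scale has a good successor provided that $L$ and $b$ are small enough. The next lemma shows that each of $D$ and $\Delta$ controls these two quantities.

\begin{lemma}\label{lemma: expansion}
There are constants $\epsilon_0\in(0,1/100]$ and $C_0$, depending only on $d$, and a function $\kappa\ge0$ with $\lim_{t\to c}\kappa(t)=0$, such that the following holds. Let $(t,T)$ be $\epsilon_0$-good with $t$ sufficiently close to $c$, let $s\in[1,2]$ with $st$ in the time set, and let $F$ be either $D$ or $\Delta$. Then
\begin{gather}
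F(t)\ge\frac{L+b^2}{C_0}-C_0\ell^2-\kappa(t),\label{eq: lower}\\
|F(st)|+\left|\frac{s^{d/2}u(st)}{u(t)}-1\right|\le C_0(\ell+b)+\kappa(t).\label{eq: upper}
\end{gather}
One can take $\kappa=0$ in (S3), and $\kappa(t)=Kt^{-1/2}$ in (S2) and in (S1) with $k=d$.
\end{lemma}

\begin{proof}
Below, $\kappa$ denotes a function with the stated properties. It does not depend on $T$ or $s$ and may change from line to line. Let $U_T=\{z:T^\top z\in U\}$. By \eqref{eq: no peaks},
\begin{equation}\label{eq: domination}
\re\psi_T(z)\ge|z|-4,\qquad z\in U_T.
\end{equation}
When $c=\infty$ and $t$ is large we also have
\begin{equation}\label{eq: T bounds}
\|T\|\le Kt^{-1/2},\qquad|\det T|\ge t^{-d}/K,\qquad|\beta|\le Kt^{1/4}.
\end{equation}
Indeed, $t\re\psi\le1$ on the ellipsoid $\{T^\top z:|z|\le1\}$ by \eqref{eq: split}, while $t\re\psi>1$ on the boundary of $U$. So the ellipsoid lies in $U$, and the first bound follows from \eqref{eq: near zero}. The second holds because $4\le t\Psi(T^\top z)\le Kt|T^\top z|$ for $|z|=4$. The third holds because $|\ip\beta z|\le|\psi_T(z)|+3\ell\le Kt\|T\|^{3/2}+1$ for $|z|=1$.

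\emph{The case $F=D$.} For now allow $s\in[1,4]$. Let $x\in\R^d$, with $x\in\mathbb G$ in (S1). Fourier inversion gives
\begin{equation}\label{eq: local}
\left|\frac{p_{st}(x)}{|\det T|}-\frac1{(2\pi)^d}\int_{U_T}e^{-s\psi_T(z)-i\ip z{T(x-stm)}}\rd z\right|\le\kappa(t).
\end{equation}
In (S3) this is exact, with $p_{st}$ the continuous density. When $c=\infty$, the part of the inversion integral outside $U$ is negligible by \eqref{eq: T bounds}, and inside $U$ we use \eqref{eq: poisson} and \eqref{eq: domination}. In (S1) with $k<d$ we first apply this to \eqref{eq: inversion} with $f=f^\pm$. By \eqref{eq: domination} and \eqref{eq: T bounds}, replacing $\hat f^\pm$ by $\hat f^\pm(0)$ causes an error that tends to zero uniformly in $T$, $s$, and $x$. Since $\hat f^\pm(0)$ can be taken arbitrarily close to $1$ and the integral in \eqref{eq: local} is bounded, \eqref{eq: local} follows.

For complex $a$ and $y$ we have $|e^{-a-y}-e^{-a}(1-y)|\le|y|^2\max\{|e^{-a}|,|e^{-a-y}|\}$. By \eqref{eq: split} and \eqref{eq: domination}, on $U_T$
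$$
\left|e^{-s\psi_T(z)}-e^{-s\ip z{\Sigma z}/2+is\ip\beta z}(1-sR(z))\right|\le C\ell^2(1+|z|)^6e^{-|z|}.
$$
The integral of the approximating function over the complement of $U_T$ is at most $\kappa(t)$ in modulus. Put $w=T(x-stm)-s\beta$ and $Q(w)=\ip w{\Sigma^{-1}w}$. Then
\begin{equation}\label{eq: expansion}
\frac{(2\pi s)^{d/2}\sqrt{\det\Sigma}}{|\det T|}\,p_{st}(x)=e^{-Q(w)/(2s)}-sh_s(w)+O(\ell^2+\kappa),
\end{equation}
where $h_s(w)=\rE[R(Z)e^{-i\ip wZ}]$ with $Z\sim N(0,(s\Sigma)^{-1})$. The function $h_s$ is real, $|h_s|\le C\ell$, $|h_s(w)-h_s(0)|\le C\ell(|w|\wedge1)$, and
$$
h_s(0)=\int\left(1-e^{-Q(y)/(2s)}-\frac{Q(y)}{2s}1_{|y|\le1}\right)M_T(\rd y).
$$
When times $s$ and $2s$ are compared, the quadratic terms cancel and a square remains:
\begin{equation}\label{eq: square}
\Lambda_s:=2sh_{2s}(0)-sh_s(0)=s\int\left(1-e^{-Q(y)/(4s)}\right)^2M_T(\rd y).
\end{equation}
In particular $L/C\le\Lambda_s\le CL$ for $s\in[1,2]$.

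Let $J_s$ be the left side of \eqref{eq: expansion} with $p_{st}(x)$ replaced by $u(st)$. Let $\omega=Q(\beta)$ in the centered problem and $\omega=0$ in the free problem. We claim that
\begin{equation}\label{eq: J}
J_s=1-\frac{s\omega}2-sh_s(0)+O(\ell^2+\ell b+b^4+\kappa).
\end{equation}
In the centered problem this is \eqref{eq: expansion} with $x=m=0$ and $w=-s\beta$. In the free problem the upper bound holds because
$$
e^{-Q(w)/(2s)}-1-s(h_s(w)-h_s(0))\le-(|w|\wedge1)^2/C+C\ell(|w|\wedge1)\le C\ell^2.
$$
For the lower bound choose $x$ with $w=0$ or, in (S1), with $|w|\le\sqrt d\,\|T\|$.

For small $\epsilon_0$ and $t$ near $c$ we have $J_s\in[1/2,2]$. For $s\in[1,2]$ we have $s^{d/2}u(st)/u(t)=J_s/J_1$ and, by \eqref{eq: square} and \eqref{eq: J},
$$
J_sD(st)=J_s-J_{2s}=\frac{s\omega}2+\Lambda_s+O(\ell^2+\ell b+b^4+\kappa).
$$
Now $b^2/2\le\omega\le2b^2$, $b^4\le\epsilon_0b^2$, and $\ell b\le\delta b^2+\ell^2/\delta$ for any $\delta>0$. This gives \eqref{eq: lower} and \eqref{eq: upper} for $F=D$.

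\emph{The case $F=\Delta$.} Let $\Sigma'=\Sigma$ for a L\'evy process and $\Sigma'=\Sigma-\beta\beta^\top/t$ for a walk. By \eqref{eq: T bounds}, $\|\Sigma'-\Sigma\|\le\kappa(t)$. We first show that
\begin{equation}\label{eq: BE scale}
\dist\left(T(X_{st}-stm),N(s\beta,s\Sigma')\right)\le C\ell.
\end{equation}
Delete from $T(X_{st}-stm)$ all steps, or jumps, of norm greater than one. This changes it with probability at most $2\ell$, and what remains has mean $s\beta$ and covariance $s\Sigma'$. For a walk, the third absolute moments of the remaining steps add up to at most $s\ell$, and \eqref{eq: BE} gives \eqref{eq: BE scale}. For a L\'evy process, split what remains into $n$ iid increments. By Kunita's inequality (Theorem 4.4.23 in \cite{Applebaum}) each has third absolute central moment at most $C(n^{-3/2}+\ell/n)$. Apply \eqref{eq: BE} and let $n\to\infty$.

From \eqref{eq: BE scale} we get $\Delta(st)\le C(\ell+b)$, which gives \eqref{eq: upper}. In the centered problem with $\beta\ne0$, the half-space $\{y:\ip\beta y>0\}$ has measure $1/2$ under every nondegenerate centered Gaussian law, and measure at least $1/2+b/C$ under $N(\beta,\Sigma')$. Hence $b\le C(\Delta(t)+\ell)$, and so $b^2\le C(\Delta(t)+\ell^2)$. Since $\Delta^*\le\Delta$, it remains to prove that
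\begin{equation}\label{eq: L bound}
L\le C(\Delta^*(t)+\ell^2+\kappa(t)).
\end{equation}
We may assume that $\ell>0$. Let $Y=T(X_t-tm)-\beta$ and choose a Gaussian vector $Z$ with $\dist(Y,Z)\le\Delta^*(t)+\ell^2$. Fix a coordinate vector $e$ and let $\sigma^2=\ip e{\Sigma e}$. By \eqref{eq: BE scale}, $\dist(Z,N(0,\Sigma'))\le C\ell$. So, for small $\epsilon_0$, $\ip eZ$ has mean $O(\ell)$ and variance $\sigma^2+\tau$ with $\tau=O(\ell+\kappa)$. By \eqref{eq: poisson} and \eqref{eq: split}, for real $|x|\le4$,
$$
g(x):=e^{\sigma^2x^2/2}\re\left(\rE e^{ix\ip eZ}-\rE e^{ix\ip eY}\right)=\re R(xe)-\frac{\tau x^2}2+O(\ell^2+\kappa).
$$
Fix a smooth probability density $\zeta$ supported in $[1,2]$. The combination $4g(x)-g(2x)$ removes quadratic terms, and $4(1-\cos a)-(1-\cos2a)=2(1-\cos a)^2$. Therefore
\begin{align*}
\int(4g(x)-g(2x))\zeta(x)\rd x&=2\iint(1-\cos(x\ip ey))^2\zeta(x)\rd x\,M_T(\rd y)+O(\ell^2+\kappa)\\
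&\ge\frac1C\int(\ip ey^4\wedge1)M_T(\rd y)-C(\ell^2+\kappa).
\end{align*}
By Fubini's theorem the left side equals $\rE f(\ip eZ)-\rE f(\ip eY)$ for a Schwartz function $f$ with $\int|f'|\le C$. Integrating by parts, it is at most $C\dist(Y,Z)$. Summing over the coordinate vectors gives \eqref{eq: L bound}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thrm: long}, \ref{thrm: short}, and \ref{thrm: rates}]
For Theorems \ref{thrm: long} and \ref{thrm: short} set $r\equiv1$ and $\gamma=0$. In all three theorems $\kappa(t)/r(t)\to0$. Constants may now depend on $\gamma$. Fix $\lambda_1$ with $2^{-1/2}<\lambda_1<\min\{1,2^\gamma\}$, and let $C_1=C_0(C_0+2)$. With $\rho$ as in Lemma \ref{lemma: doubling}, choose $\epsilon\le\epsilon_0$ so small that
$$
\lambda:=\rho+2C_0^2\epsilon<\lambda_1,\qquad2C_1\epsilon\le1/4,\qquad2\sqrt{C_1}\,\epsilon+2C_1\epsilon^2\le\sqrt\epsilon.
$$
Take $\theta$ from Lemma \ref{lemma: good exist}, and then $\eta\le\epsilon^2$ from Lemma \ref{lemma: a priori}.

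Suppose first that $\limsup D\ge\eta$ and $\limsup\Delta\ge\eta$. Then both upper limits lie in $[\eta,1]$, so Theorems \ref{thrm: long} and \ref{thrm: short} hold with $C=1/\eta$, and all terms in Theorem \ref{thrm: rates} are infinite.

Otherwise $H(\theta)$ holds, and there are $\epsilon$-good scales arbitrarily close to $c$. Restrict attention to a neighborhood of $c$ in which Lemma \ref{lemma: expansion} applies, $\kappa\le\epsilon^2$, and one of $D$, $\Delta$ is at most $\epsilon^2$. For an $\epsilon$-good scale in this neighborhood, \eqref{eq: lower} gives $L+b^2\le C_1\epsilon^2$. By Lemma \ref{lemma: doubling} and the choice of $\epsilon$, its successor is again $\epsilon$-good. Hence an $\epsilon$-good scale at time $2^a$ starts a chain of $\epsilon$-good scales $(2^j,T_j)$, $j\ge a$, with parameters $\ell_j$ and $b_j$. The chain is infinite if $c=\infty$. If $c=0$ it continues up to a time that does not depend on $a$.

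Let $F$ be either of $D$ and $\Delta$, assume that $\limsup F/r<\infty$, and fix a real $N>\limsup F/r$. After shrinking the neighborhood we may assume that $F(t)+\kappa(t)\le Nr(t)$ and $r(t)\le r(2t)/\lambda_1$ in it. By Lemma \ref{lemma: doubling} and \eqref{eq: lower}, $\ell_{j+1}\le\lambda\ell_j+2C_0Nr(2^j)$. Thus
\begin{equation}\label{eq: iterate}
0\le\ell_j\le\lambda^{j-a}\epsilon+2C_0N\sum_{i=1}^{j-a}\lambda^{i-1}r(2^{j-i}).
\end{equation}
The first term on the right is negligible compared with $r(2^j)$. When $c=\infty$ we fix $a$, let $j\to\infty$, and use $r(2^j)\ge\lambda_1^{j-a}r(2^a)$. When $c=0$ we fix $j$ and let $a\to-\infty$. It follows that $N$ cannot be negative, so $\limsup F/r\ge0$ and $N>0$. Since $r(2^{j-i})\le\lambda_1^{-i}r(2^j)$, it also follows that at every dyadic time $2^j$ near $c$ there is an $\epsilon$-good scale with $\ell_j\le CNr(2^j)$.

In the centered problem $c=\infty$ and $\gamma\le0$, so $r(2t)\le1.1\,r(t)$ for large $t$. The $b_j$ are bounded, so iterating the last inequality of Lemma \ref{lemma: doubling} gives
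$$
b_j\le2\sum_{i\ge0}\rho^{i+1}\ell_{j+i}\le CNr(2^j)
$$
for large $j$. Thus in both problems
\begin{equation}\label{eq: final}
\ell_j+b_j\le CNr(2^j)\quad\mbox{for all }2^j\mbox{ near }c.
\end{equation}
By the uniform convergence theorem for regularly varying functions \cite{BGT}, $r(st)\ge r(t)/2$ for $s\in[1,2]$ and $t$ near $c$. So \eqref{eq: upper} and \eqref{eq: final} show that $\limsup|D|/r$ and $\limsup\Delta/r$ are both at most $CN$. Now let $N$ decrease to $\limsup F/r$. The choices $F=D$ and $F=\Delta$ give the two required inequalities, each of which is trivial when the corresponding $\limsup F/r$ is infinite.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor: long} and \ref{cor: short}]
Statement 1 says that $\Delta(t)\to0$, and statement 3 says that $\limsup D(t)\le0$. These are equivalent by Theorems \ref{thrm: long} and \ref{thrm: short}. Clearly 2 implies 3. If 1 holds, then \eqref{eq: final} holds with $r\equiv1$ and any $N>0$. By \eqref{eq: upper}, $s^{d/2}u(st)/u(t)\to1$ uniformly in $s\in[1,2]$ as $t\to c$ through dyadic values. This implies 2.
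\end{proof}

\begin{thebibliography}{99}
\bibitem{Applebaum} D. Applebaum (2009). \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed. Cambridge University Press.
\bibitem{vBE} B. von Bahr and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
\bibitem{Bentkus} V. Bentkus (2003). On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference} 113, 385--402.
\bibitem{BF} C. Berg and G. Forst (1975). \emph{Potential Theory on Locally Compact Abelian Groups}. Springer.
\bibitem{BGT} N. H. Bingham, C. M. Goldie, and J. L. Teugels (1987). \emph{Regular Variation}. Cambridge University Press.
\bibitem{BH} N. H. Bingham and J. Hawkes (1983). Some limit theorems for occupation times. In \emph{Probability, Statistics and Analysis}, London Math. Soc. Lecture Note Ser. 79, 46--62.
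\bibitem{CGT} W. Cygan, T. Grzywny, and B. Trojan (2017). Asymptotic behavior of densities of unimodal convolution semigroups. \emph{Trans. Amer. Math. Soc.} 369, 5623--5644.
\bibitem{EGK} N. El Fartass, L. Gavalakis, and I. Kontoyiannis (2026). $L^1$ stability of the entropy power inequality in $\R^d$ without moment assumptions. arXiv:2611.27790.
\bibitem{Esseen} C.-G. Esseen (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308.
\bibitem{GKM} J. Gonz\'alez C\'azares, D. Kramer-Bang, and A. Mijatovi\'c (2025). Multivariate CLT for L\'evy processes: convergence rates without moment assumptions. arXiv:2510.06891.
\bibitem{Grabchak} M. Grabchak (2013). A note on the multivariate CLT and convergence of L\'evy processes at long and short times. arXiv:1306.1885.
\bibitem{Griffin} P. S. Griffin (1986). Matrix normalized sums of independent identically distributed random vectors. \emph{Ann. Probab.} 14, 224--246.
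\bibitem{HK} M. G. Hahn and M. J. Klass (1980). Matrix normalization of sums of random vectors in the domain of attraction of the multivariate normal. \emph{Ann. Probab.} 8, 262--280.
\bibitem{Hall} P. Hall (1982). \emph{Rates of Convergence in the Central Limit Theorem}. Pitman.
\bibitem{Kesten} H. Kesten (1968). A Tauberian theorem for random walk. \emph{Israel J. Math.} 6, 279--294.
\bibitem{MM} R. A. Maller and D. M. Mason (2015). Matrix normalized convergence of a L\'evy process to normality at zero. \emph{Stochastic Process. Appl.} 125, 2353--2382.
\bibitem{Rao} R. Ranga Rao (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.} 33, 659--680.
\bibitem{Sato} K. Sato (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\bibitem{Stone} C. Stone (1967). On local and ratio limit theorems. In \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol. II, Part 2, 217--224.
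\bibitem{Vaaler} J. D. Vaaler (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12, 183--216.
\bibitem{WZ} S. Wang and W. Zhou (2026). Hotelling's $T^2$ and the generalized domain of attraction of the normal law. arXiv:2611.14977.
\end{thebibliography}

\end{document}
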